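# Exact uniform convergence of the fuzzy set density estimator over all radially nonincreasing thinning functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact almost sure size of the deviation of the fuzzy set density estimator from its mean, uniformly over all locations and all radially nonincreasing thinning functions of integral at least $a_n$. For an i.i.d. sample from any bounded density $f$ on $\mathbb R^d$, with $a_n\to0$ and $na_n/\log n\to\infty$, this deviation is equivalent to $\kappa\|f\|_\infty^{1/2}\rho_n^{-1/2}(\log\rho_n)^{3/4}$. Here $\rho_n=na_n/\log(1/a_n)$ and $\kappa$ is a universal constant. If the supports have volume at most $c_n$, with $\limsup a_n/c_n<1/2$, the deviation is equivalent to the sum of Stute's term and a second term that accounts for the choice of the thinning function. For shrinking supports we deduce strong uniform consistency on compact sets of continuity points of $f$, simultaneously over these thinning functions.

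*Key words and phrases.* Density estimation, fuzzy set, thinned point process, law of the logarithm, lower layers.

## 1 Introduction

The uniform convergence of density estimators built from one fixed kernel is well understood. On the line, Bertrand-Retali (1978) identified $nb_n/\log n\to\infty$ as the condition that a bandwidth $b_n\to0$ must satisfy, and Stute (1982) found the exact rate, a constant times $(\log(1/b_n)/(nb_n))^{1/2}$. His law was extended to functional, multivariate and local empirical process settings by Deheuvels and Mason (1992), Giné and Guillou (2002) and Mason (2004). Uniformity in the bandwidth was obtained by Einmahl and Mason (2005) and Mason and Swanepoel (2011), and with exact constants by Varron and Van Keilegom (2011).

The fuzzy set estimator of Falk and Liese (1998) keeps each observation with a probability given by a thinning function, and counts the points that are kept. Fajardo, Ríos and Rodríguez (2012, Theorem 3) proved that it converges in probability, uniformly on a compact interval. They assumed a twice continuously differentiable density, one fixed symmetric unimodal thinning function with compact support, and $nb_n^2/\log n\to\infty$. Its integrated mean square error was studied by Fajardo (2014). For a fixed thinning function the estimator is indexed by a Vapnik–Chervonenkis (VC) class. The methods of the previous paragraph then apply and lead to Stute's rate, so we regard that case as known.

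Here we let the shape of the thinning function vary together with the bandwidth and the location. The indexing class then has infinite VC dimension, and those methods no longer apply. For every bounded density on $\mathbb R^d$, and under the bandwidth condition already needed for a single kernel, we obtain an almost sure asymptotic equivalent of the maximal deviation from the mean. Strong consistency survives, but Stute's law acquires a second term, which dominates for the usual bandwidths. This term is produced by the thinning: it is absent for the corresponding kernel estimators.

The proof reduces the problem to the discrepancy of random points over lower layers of a square. The order $\sqrt n(\log n)^{3/4}$ of that discrepancy is due to Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988). Our constant $\kappa$ comes from the variational problem of Otto, Palmieri and Wagner (2025). Cheng, Otto and Palmieri (2026) related that problem to the leading constant of an isoperimetric ratio in white noise, through the linear growth of a $4/3$ power across logarithmic scales. We need the counterpart for Poisson noise and lower layers, and prove it as an auxiliary lemma by that mechanism. The main steps are then sharp tail bounds for lower layers weighted by their area, and the passage to all locations. The extremal layers follow hyperbolas, as do the area-constrained increasing paths of Basu, Ganguly and Hammond (2018).

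Section 2 introduces the estimator and the classes of thinning functions. Section 3 lists the conditions and states Theorems 1, 2 and 3, whose proofs are given in the Appendix.

## 2 Fuzzy set estimator with a variable thinning function

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. Let $V_1,V_2,\dots$ be i.i.d. uniform on $(0,1)$ and independent of the $X_i$. A *thinning function* is a map $\psi:\mathbb R^d\to[0,1]$ such that $\psi(y)$ is a nonincreasing function of the Euclidean norm $|y|$ and $0<\int\psi<\infty$.

**Definition 1.** The fuzzy set estimator of $f(x)$ with thinning function $\psi$ is
$$
\hat\vartheta_n(x,\psi)=\frac{\tau_n(x,\psi)}{n\int\psi},\qquad \tau_n(x,\psi)=\sum_{i=1}^n\mathbb 1\{V_i\le\psi(X_i-x)\}.
$$

**Remark 1.** The bandwidth is absorbed in $\psi$. The estimator of Fajardo et al. (2012, Theorem 3) corresponds to $d=1$ and $\psi=\varphi(\cdot/b_n)$, with $\varphi$ fixed and supported in $[-B,B]$. Then $\int\psi=b_n\int\varphi$ is the quantity that they call $a_n$.

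Write $\omega(y)$ for the volume of a ball of radius $|y|$. For $0<a\le c\le\infty$, let $\Psi(a,c)$ be the class of thinning functions with $\int\psi\ge a$ and $\psi(y)=0$ whenever $\omega(y)>c$. The choice $c=\infty$ leaves the support unrestricted. We study
$$
\Delta_n(a,c)=\sup_{\psi\in\Psi(a,c)}\ \sup_{x\in\mathbb R^d}\big|\hat\vartheta_n(x,\psi)-\mathbb E\hat\vartheta_n(x,\psi)\big|.
$$

## 3 Main results

We use the following conditions. The sequences need not be monotone.

- **(H1)** The essential supremum $\|f\|_\infty$ is finite.
- **(H2)** $a_n\to0$ and $na_n/\log n\to\infty$.
- **(H3)** $c_n\in(0,\infty]$ and $\limsup a_n/c_n<1/2$.

The limits involve one constant and one function. Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions, and put
$$
S_K=\max\Big\{\sum_{i=1}^{K}B_i(h_i)-\frac12\sum_{i=1}^K(h_i-h_{i-1})^2:\ h\in\mathbb R^{K+1},\ h_0=h_K=0\Big\}.
$$
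Otto, Palmieri and Wagner (2025, Lemma 1 and Theorem 2) proved that there is almost surely a unique maximizer, and that for some $\alpha\in(0,\infty)$,
$$
\frac{\mathbb ES_K}{K\log K}\to\alpha\qquad\text{as }K=2^k\to\infty. \tag{3.1}
$$
We know no closed form for $\alpha$. Define
$$
\kappa=\sqrt2\Big(\frac{2\alpha}3\Big)^{3/4},\qquad \Lambda(\theta)=\inf_{s>0}\Big(1+\frac s\theta\Big)\log\Big(1+\frac1s\Big),\quad 0<\theta<\frac12 .
$$
The symbol $\sim$ means that the ratio of the two sides tends to one.

**Theorem 1.** *Assume* (H1)–(H3), *and let $\Lambda_n=\Lambda(a_n/\min(c_n,1))$. Then*
$$
\Delta_n(a_n,c_n)\sim\sqrt{\frac{\|f\|_\infty}{na_n}}\left\{\sqrt{2\log\frac1{a_n}}+\kappa\sqrt{\Lambda_n}\Big(\log\frac{na_n}{\Lambda_n}\Big)^{3/4}\right\}\qquad a.s.
$$

**Theorem 2.** *Assume* (H1) *and* (H2), *and let $\rho_n=na_n/\log(1/a_n)$. Then*
$$
\frac{\sqrt{\rho_n}}{(\log\rho_n)^{3/4}}\,\Delta_n(a_n,\infty)\to\kappa\|f\|_\infty^{1/2}\qquad a.s.
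$$

**Theorem 3.** *Assume* (H2) *and $a_n\le c_n\to0$. Let $f$ be any density that is continuous at every point of a compact set $\mathcal K$. Then*
$$
\sup_{\psi\in\Psi(a_n,c_n)}\ \sup_{x\in\mathcal K}|\hat\vartheta_n(x,\psi)-f(x)|\to0\qquad a.s.
$$
*If $f$ is uniformly continuous, the same holds with $\mathcal K=\mathbb R^d$.*

**Remark 2.** Theorem 3 strengthens Theorem 3 of Fajardo et al. (2012) in several ways. The convergence is almost sure, continuity replaces differentiability, and $nb_n/\log n\to\infty$ replaces $nb_n^2/\log n\to\infty$. Moreover, $\psi$ may be chosen in $\Psi(a_n,c_n)$ after seeing all the pairs $(X_i,V_i)$. The bandwidth condition cannot be weakened. When $\psi$ is the indicator of an interval, $\hat\vartheta_n$ is a kernel estimator, and for it the condition is necessary (Bertrand-Retali, 1978).

**Remark 3.** Let $d=1$ and fix $\theta\in(0,1/2)$. Consider $\psi=\varphi(\cdot/b_n)$, where $\varphi$ ranges over all thinning functions supported in $[-B,B]$ with $\int\varphi\ge2B\theta$. Under (H1), $b_n\to0$ and $nb_n/\log n\to\infty$, Theorem 1 shows that the maximal deviation is almost surely equivalent to
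$$
\sqrt{\frac{\|f\|_\infty}{2B\theta nb_n}}\Big\{\sqrt{2\log(1/b_n)}+\kappa\sqrt{\Lambda(\theta)}\,(\log nb_n)^{3/4}\Big\}.
$$
So Stute's law, which is the first term alone, holds uniformly in $\varphi$ if and only if $\log(nb_n)=o((\log n)^{2/3})$.

**Remark 4.** Averaging $\hat\vartheta_n$ over the $V_i$ gives the kernel estimator with kernel $\psi/\int\psi$. By the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), almost surely for large $n$, the centered count of every ball of probability $p$ is $O(\sqrt{np\log n}+\log n)$. Integrate this bound over the level sets of $\psi$ and use Jensen's inequality. Under (H1) and (H2), the kernel estimator then deviates from its mean by $O(\sqrt{\log n/(na_n)})$, uniformly over $\Psi(a_n,\infty)$. This is of smaller order than the rate in Theorem 2, as one sees by treating $a_n\le n^{-1/2}$ and $a_n>n^{-1/2}$ separately.

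## Appendix: Proofs

The letter $C$ denotes positive constants whose value may change, and $u\asymp v$ means $C^{-1}v\le u\le Cv$. The Lebesgue measure of a set $L$ is $|L|$.

A subset $L$ of a rectangle is a *lower layer* if it contains every point of the rectangle that lies below and to the left of a point of $L$. A *staircase* is a lower layer that is a finite union of closed rectangles. Given a finite set of points, any lower layer can be replaced by a staircase that contains the same points and has almost the same area, and the staircase can be taken from a fixed countable family. Hence the suprema over lower layers below are measurable. We will bound $\Delta_n$ on both sides by measurable variables.

Let $\xi$ be a homogeneous Poisson process minus its intensity measure. For a rectangle $R$ containing on average $A$ points, put
$$
m(A)=\mathbb E\sup\{\xi(L):L\text{ a lower layer of }R\}.
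$$
By scaling the two axes, this depends only on $A$. The function $m$ is nondecreasing and subadditive (split $R$ in two), and $m(A)\le A$. Taking complements and rotating by $180^\circ$ shows that $\sup_L(-\xi(L))$ also has mean $m(A)$. Conditioning on the points in a Borel set $S\subset R$ and applying Jensen's inequality gives
$$
\mathbb E\sup_L\big(\pm\xi(L\cap S)\big)\le m(A). \tag{A.1}
$$

Let $\chi(A)=\sqrt A(\log A)^{3/4}$, which is increasing and concave on $[1,\infty)$. For two independent uniform samples of size $n$ in a square, the largest difference of counts over a lower layer equals the number of unmatched points in a maximum up-right matching. With probability tending to one it is of exact order $\chi(n)$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Its standard deviation is $O(\sqrt n)$. Symmetrization changes its mean by at most a factor two, and Poissonization changes it by $O(\sqrt n)$. Therefore
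$$
m(A)\asymp\chi(A),\qquad A\ge2. \tag{A.2}
$$

The proof of Theorem 1 requires four lemmas. The first is a standard concentration bound.

**Lemma 1.** *Let $F$ be a function of a Poisson process that changes by at most one when a point is added. Suppose that $F$ depends only on the points in a set containing on average at most $A$ points. Then*
$$
\mathbb P\big(|F-\mathbb EF|>C\sqrt{Ay}\big)\le Ce^{-y},\qquad 0\le y\le A .
$$
*For $\mathcal N$ such functions with $\log(2\mathcal N)\le A$, we have $\mathbb E\max|F-\mathbb EF|\le C\sqrt{A\log(2\mathcal N)}$.*

**Proof.** Let $N$ be the number of points in the set. Given $N$, the points are i.i.d., and moving one of them changes $F$ by at most 2. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb E[e^{\pm u(F-\mathbb E[F|N])}\mid N]\le e^{u^2N/2}$. The map $j\mapsto\mathbb E[F|N=j]$ is 1-Lipschitz, so $|\mathbb E[F|N]-\mathbb EF|\le|N-\mathbb EN|+\sqrt A$. Thus, for $0\le u\le1$,
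$$
\mathbb Ee^{u|F-\mathbb EF|}\le2e^{u\sqrt A}\,\mathbb Ee^{u^2N/2+u|N-\mathbb EN|}\le Ce^{Cu^2A}.
$$
Apply Markov's inequality with $u^2=y/A$ for the first claim, and Jensen's inequality with $u^2=\log(2\mathcal N)/A$ for the second. □

The next lemma bounds the slopes of the maximizer. Its dyadic decomposition and rounding of boundary values are of the kind used by Otto et al. (2025). We write $\nabla h_i=h_i-h_{i-1}$.

**Lemma 2.** *Let $K=2^k$ with $k\ge1$. Then $\mathbb ES_K^2\le CK^2k^{8/3}$. Outside an event of probability at most $C/K$, the maximizer $h$ satisfies*
$$
\sum_i(\nabla h_i)^2\le CKk^{4/3},\qquad\max_i|\nabla h_i|\le Ck^{5/3}.
$$

**Proof.** Let $2\le l\le K$ and $\rho>0$. Consider the Gaussian process $\sum_iB_i(u_i)$, indexed by the sequences with $u_0=u_l=0$ and $\sum(\nabla u_i)^2\le l\rho^2$. Its canonical distance is $(\sum|u_i-u_i'|)^{1/2}$, and its variance is at most $l^2\rho$.

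Each $u/(l\rho)$ is a difference of two nondecreasing $[0,1]$-valued sequences. Monotone $[0,1]$-valued functions have $\varepsilon$-entropy at most $C/\varepsilon$ in $L^1$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Together with coordinatewise rounding, this bounds the canonical entropy at radius $\varepsilon l\sqrt\rho$ by $C\min\{\varepsilon^{-2},l\log(2/\varepsilon)\}$ for $\varepsilon\le1$. Dudley's integral, split at $\varepsilon=1/l$, bounds the expected supremum by $Clk\sqrt\rho$.

Let $z\ge1$. By Gaussian concentration, outside an event of probability $Ce^{-z^2/2}$, the supremum is at most $l(Ck\sqrt\rho+z\rho)$ for all $\rho=1,2,4,\dots$ simultaneously. Subtracting the quadratic term and maximizing over $\rho$ gives
$$
\mathbb P\Big(\sup_{u_0=u_l=0}\Big\{\sum B_i(u_i)-\tfrac14\sum(\nabla u_i)^2\Big\}>Cl(k^{4/3}+z^2)\Big)\le Ce^{-z^2/2}. \tag{A.3}
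$$
For $l=K$, this supremum is at least $S_K+\frac14\sum(\nabla h_i)^2$, and $S_K\ge0$. This proves the moment bound. With $z^2=Ck$ it also proves the bound on $\sum(\nabla h_i)^2$, and hence $\max|h_i|\le CK^2$.

Now take a dyadic block of length $l\ge2$. Let $g$ be the affine function that agrees with $h$ at the ends of the block, and let $u=h-g$. Replacing $h$ by $g$ on the block cannot increase the objective. So, summing over the block,
$$
\tfrac12\sum(\nabla u_i)^2\le\sum\{B_i(g_i+u_i)-B_i(g_i)\}.
$$
Let $g'$ be the affine function obtained by rounding the end values of $g$ to integers. Outside probability $C/K$, each $B_i$ with $i\le K$ oscillates by at most $C\sqrt k$ on every unit interval in $[-CK^2,CK^2]$. Replacing $g$ by $g'$ on the right, with $u$ unchanged, then costs at most $Cl\sqrt k$.

There are at most $CK^5$ choices of the block and of $g'$. For each choice, the processes $B_i(g_i'+\cdot)-B_i(g_i')$ are independent two-sided Brownian motions. By (A.3) with $z^2=Ck$ and a union bound, outside probability $C/K$ we have $\sum(\nabla u_i)^2\le Clk^{4/3}$ on every dyadic block.

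By the Cauchy–Schwarz inequality, the mean slope of $h$ on either half of a block differs from its mean slope on the block by at most $Ck^{2/3}$. The mean slope on $\{0,\dots,K\}$ is zero. Summing over the $k$ generations completes the proof. □

**Lemma 3.** *As $A\to\infty$, $m(A)\sim\kappa\chi(A)$.*

**Proof.** Take unit intensity and rotate the plane by $45^\circ$, so that boundaries of lower layers become graphs of 1-Lipschitz functions. For a function $g$ on an interval $I$, put
$$
\xi_I(g)=\int_{I\times\mathbb R}\big(\mathbb 1\{v\le g(u)\}-\mathbb 1\{v\le0\}\big)\,\xi(du,dv).
$$
Suppose that $I$ has length $t$ and that the end values are prescribed and differ by $tp$, where $|p|\le1$. The 1-Lipschitz graphs with these end values fill a rectangle of area $t^2(1-p^2)/2$. The supremum of $\xi_I(g)$ over them therefore has mean $m(t^2(1-p^2)/2)$.

Define $\mu(t)=m(t^2/2)/t$, $\mu(0)=0$ and $\bar\mu(t)=\sup_{u\le t}\mu(u)$. Concatenating graphs shows that $t\mu(t)$ is superadditive. Below, $t$ is large, $T=\log t$, and $K=2^k$ with $1\le k\le T^{4/15}$. We write $\nu=\bar\mu(t)$, so that $\nu\asymp T^{3/4}$ by (A.2).

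*Step 1: coarse graining.* Let $q=\lceil T^2\rceil$ and $I_i=((i-1)t,it]$. Let $\mathcal H$ be the set of $h\in(q^{-1}\mathbb Z)^{K+1}$ with $h_0=h_K=0$ whose slopes $p_i=\nabla h_i$ lie in $[-1,1]$. It has at most $(2q+1)^K$ elements.

Let $Y_i^-(h)$ be the supremum of $\xi_{I_i}(g)-\xi_{I_i}(th_i)$ over the 1-Lipschitz $g$ with end values $th_{i-1}$ and $th_i$. Here $th_i$ also denotes the constant function. Define $Y_i^+(h)$ in the same way, allowing an error of $t/q$ in each end value. Let $Z$ be the supremum of $\xi_{(0,Kt]}(g)$ over the 1-Lipschitz $g$ that vanish at both ends, so that $\mathbb EZ=Kt\mu(Kt)$. Then
$$
\max_{h\in\mathcal H}\sum_i\{Y_i^-(h)+\xi_{I_i}(th_i)\}\le Z\le\max_{h\in\mathcal H}\sum_i\{Y_i^+(h)+\xi_{I_i}(th_i)\}.
$$
The first inequality follows by concatenation, and the second by taking $h_i=\lfloor qg(it)/t\rfloor/q$.

We have $\mathbb EY_i^-(h)=m(t^2(1-p_i^2)/2)$. A function admitted in $Y_i^+(h)$ extends to a 1-Lipschitz function with the exact end values on an interval longer by $t/q$ on each side. By Jensen's inequality, subadditivity and (A.2),
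$$
\mathbb EY_i^+(h)\le m\big(t^2\{(1+2/q)^2-p_i^2\}/2\big)\le\mathbb EY_i^-(h)+m(4t^2/q)\le\mathbb EY_i^-(h)+Ct .
$$
Lemma 1 applies to the sums $\sum_iY_i^\pm(h)$ with $A=4Kt^2$. Replacing them by their means thus changes the expected maxima by $O(Kt\sqrt{\log T})$.

The processes $y\mapsto\xi_{I_i}(ty)$ are independent two-sided compensated Poisson processes of rate $t^2$. By the Komlós–Major–Tusnády approximation (Ethier and Kurtz, 1986, Chapter 7, Corollary 5.5), they can be coupled with $tB_i(y)$ so that the expected maximal error over $|y|\le K$ is $O(\log(Kt^2))=O(t)$. Dividing by $Kt$, we obtain
$$
\mu(Kt)=\frac1K\,\mathbb E\max_{h\in\mathcal H}\sum_{i=1}^K\Big\{\sqrt{1-p_i^2}\;\mu\Big(t\sqrt{1-p_i^2}\Big)+B_i(h_i)\Big\}+O(\sqrt{\log T}). \tag{A.4}
$$

*Step 2: upper bound and regularity.* The substitution $h=\nu^{-2/3}h'$ shows that the maximum of $\sum B_i(h_i)-\frac\nu2\sum p_i^2$ over real sequences with $h_0=h_K=0$ has the law of $\nu^{-1/3}S_K$. Since $\sqrt{1-p^2}\le1-p^2/2$, (A.4) gives
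$$
\mu(Kt)\le\nu+\nu^{-1/3}\,\mathbb ES_K/K+C\sqrt{\log T}. \tag{A.5}
$$

Let $K_0$ be the power of two in $[T,2T)$. For $t/K_0<u\le t$, apply (A.5) with $(u/K_0,K_0)$ in place of $(t,K)$. By (3.1) the middle term is $O(T^{-1/4}\log T)$. Hence $\bar\mu(t)\le\bar\mu(t/K_0)+C\sqrt{\log T}$.

For $u\ge t/2$ and $u'\le t/K_0$, superadditivity gives $\mu(u)\ge(1-2/K_0)\mu(u')\ge\mu(u')-C$. Combining the two bounds,
$$
\mu(u)\ge\bar\mu(t)-C\sqrt{\log T},\qquad t/2\le u\le t. \tag{A.6}
$$

*Step 3: lower bound.* Let $h$ be the real maximizer of $\sum B_i(h_i)-\frac\nu2\sum p_i^2$. By Lemma 2 and scaling, outside an event of probability $C/K$,
$$
\max|p_i|\le C\nu^{-2/3}k^{5/3}\le CT^{-1/18},\qquad\nu\sum p_i^4\le CK\nu^{-5/3}k^{14/3}\le CK .
$$
The last inequality holds because $56/45<5/4$.

Round $h$ to an element of $\mathcal H$. This changes $\nu\sum p_i^2$ and $\nu\sum p_i^4$ by $O(K\nu/q)=O(K)$. It changes $\sum B_i(h_i)$ by at most the sum of the moduli of continuity of the $B_i$ on $[-K,K]$ at scale $1/q$. That sum has mean $O(K\sqrt{\log(Kq)/q})=O(K)$. For $|p|\le1/2$, (A.6) yields
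$$
\sqrt{1-p^2}\,\mu\big(t\sqrt{1-p^2}\big)\ge\nu(1-p^2/2-p^4)-C\sqrt{\log T}.
$$
Insert the rounded sequence in (A.4), and use $h=0$ on the exceptional event. By the Cauchy–Schwarz inequality, the expected loss on that event is at most $C(\mathbb ES_K^2/K)^{1/2}\le CK$. This proves the reverse of (A.5), with $-C$ in place of $C$. Using (A.6) at $Kt$, we conclude that
$$
\bar\mu(Kt)=\bar\mu(t)+\bar\mu(t)^{-1/3}\,\mathbb ES_K/K+O(\sqrt{\log T}).
$$

*Step 4: iteration.* Take $k=\lfloor T^{4/15}\rfloor$. By (3.1), the second term on the right is of order $T^{1/60}$. It dominates the error and is $o(\bar\mu(t))$. Therefore
$$
\bar\mu(Kt)^{4/3}-\bar\mu(t)^{4/3}=\big(\tfrac43\alpha+o(1)\big)\log K .
$$
Sum this relation along the iterates of $t\mapsto Kt$. Since $\log K=o(\log t)$ and $\bar\mu$ is monotone, we get $\bar\mu(t)^{4/3}\sim\frac43\alpha\log t$. By (A.6) the same holds for $\mu$. Taking $t=\sqrt{2A}$ proves the lemma. □

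We next collect the properties of $\Lambda$. The region of the unit square under the hyperbola $(u+s)(v+s)=s(1+s)$ has area
$$
\mathcal A(s)=\int_0^1\frac{s(1-u)}{u+s}\,du=s(1+s)\log(1+1/s)-s ,
$$
which increases from $0$ to $1/2$. The derivative of $(\theta+s)\log(1+1/s)$ in $s$ is $(\mathcal A(s)-\theta)/(s(1+s))$. So the infimum defining $\Lambda(\theta)$ is attained where $\mathcal A(s)=\theta$. With this $s$ and $\lambda=\log(1+1/s)$,
$$
\theta\Lambda(\theta)=(\theta+s)\lambda=s(1+s)\lambda^2. \tag{A.7}
$$
As $\theta\to0$ we have $\theta\sim s\lambda$, and hence $\Lambda(\theta)\sim\lambda\sim\log(1/\theta)$. By continuity, $\Lambda(\theta)\asymp\lambda\asymp\log(1/\theta)$ on $(0,\theta_0]$ for each $\theta_0<1/2$. Finally, the definition shows that $\Lambda$ is nonincreasing and $\theta\Lambda(\theta)$ is nondecreasing. Thus $\Lambda(\theta')/\Lambda(\theta)$ lies between $1$ and $\theta/\theta'$.

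**Lemma 4.** *Let $\xi$ have intensity $N$ on $[0,1]^2$. Fix $\theta_0<1/2$ and $\eta\in(0,1/2)$. For $0<\theta\le\theta_0$ put*
$$
r=\frac{N\theta}{\Lambda(\theta)},\qquad Q=\kappa\sqrt{N\theta\Lambda(\theta)}\,(\log r)^{3/4},
$$
$$
Z=\sup_L\frac{|\xi(L)|}{\max(1,|L|/\theta)},\qquad Z^*=\sup\big\{\xi(L):\big||L|-\theta\big|<\eta\theta\big\},
$$
*where $L$ ranges over lower layers. Let $N,\theta,y$ vary so that $r\to\infty$, $y\to\infty$ and $y=o(N\theta)$. Then eventually*

(a) $\mathbb P\big(Z>(1+\eta)(Q+\sqrt{2N\theta y})\big)\le e^{-y}$;

(b) $\mathbb P\big(Z^*\ge(1-\eta)(Q+\sqrt{2N\theta y})\big)\ge e^{-y}$;

(c) $\mathbb P\big(Z^*<(1-\eta)Q-C\sqrt{N\theta y}\big)\le Ce^{-y}$, *with $C$ absolute.*

**Proof.** Write $\Lambda=\Lambda(\theta)$, and take $s,\lambda$ as in (A.7). Fix a large integer $w$. Constants $C$ may depend on $\theta_0$ but not on $w$. Put
$$
k=w\lceil w\lambda\rceil,\qquad\delta=\lambda/k\le w^{-2},\qquad g=2k/w\asymp w\Lambda,\qquad x_i=s(e^{i\delta}-1).
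$$
Then $x_0=0$ and $x_k=1$. The cell $\mathcal C_{ij}=[x_i,x_{i+1})\times[x_j,x_{j+1})$ has area $\pi_{ij}(e^\delta-1)^2$, where $\pi_{ij}=s^2e^{(i+j)\delta}$. We extend $\xi$ to the whole quadrant.

*Proof of* (a). The cells contained in a lower layer $L$ form a set $L_\gamma$, bounded by a lattice path $\gamma$ from $(0,k)$ to $(k,0)$ with $2k$ steps to the right or downwards. There are at most $4^k$ such paths.

Suppose that $\mathcal C_{ij}$, with $i,j<k$, meets $L$ without being contained in it. Then either $ij=0$ or $\mathcal C_{i-1,j-1}\subset L$. So $(i,j)$ is the starting vertex of a step of $\gamma$. Divide the $2k$ starting vertices into $g$ consecutive groups of size $w$, and let $\Sigma_l$ be the union of the cells indexed by the $l$th group. These sets are disjoint from each other and from $L_\gamma$. Almost surely, for all $L$ with path $\gamma$,
$$
\pm\xi(L)\le|\xi(L_\gamma)|+F_\gamma^\pm,\qquad F_\gamma^\pm=\sum_{l=1}^g\sup_{L'}\big(\pm\xi(L'\cap\Sigma_l)\big). \tag{A.8}
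$$

The set $\Sigma_l$ lies in a rectangle $R_l$ of $w_1\times w_2$ cells with $w_1+w_2=w+1$. On this rectangle $\pi_{ij}$ varies by a factor at most $e^{w\delta}\le e^{1/w}$. Since $w_1w_2\le(w+1)^2/4$,
$$
|R_l|\le(1+C/w)\frac{w\delta^2}4\sum_{(i,j)\text{ in group }l}\pi_{ij}.
$$
For a step to the right from $(i,j)$ we have $\pi_{ij}(e^\delta-1)=(x_j+s)(x_{i+1}-x_i)$. Over all such steps these numbers add up to $|L_\gamma|+s$. For a downward step we have $\pi_{ij}(1-e^{-\delta})=(x_i+s)(x_j-x_{j-1})$, and these numbers have the same sum. Put $\sigma=\max(1,|L_\gamma|/\theta)$. Using $w\delta/2=\lambda/g$ and (A.7), we get
$$
\sum_l|R_l|\le(1+C/w)\frac{\lambda(|L_\gamma|+s)}g\le(1+C/w)\frac{\sigma\theta\Lambda}g\le\frac{C\sigma\theta}w . \tag{A.9}
$$

By Lemma 3 and the monotonicity of $m$, there is $A_0=A_0(w)\ge1$ such that $m(A)\le(1+1/w)\kappa\chi(A_0+A)$ for all $A\ge0$. This majorant is nonnegative, increasing and concave. Hence (A.1) and (A.9) give
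$$
\mathbb EF_\gamma^\pm\le\sum_lm(N|R_l|)\le(1+C/w)\,\sigma\kappa g\,\chi\big(A_0+N\theta\Lambda/g^2\big)=(1+C/w+o(1))\,\sigma Q .
$$
The last step uses $N\theta\Lambda/g^2\asymp r/w^2$, and is uniform in $\gamma$.

Let $y'=y+2k+C_1$, with $C_1$ a large absolute constant. Since $k\asymp w^2\Lambda$ and $r\to\infty$, we have $y'=o(N\theta)$. Apply Bernstein's inequality to $\xi(L_\gamma)$, and Lemma 1 to $F_\gamma^\pm$ with $A=C\sigma N\theta/w$. Outside probability $Ce^{-y'}$,
$$
|\xi(L_\gamma)|\le\sqrt{2\sigma N\theta y'}+y',\qquad F_\gamma^\pm-\mathbb EF_\gamma^\pm\le C\sqrt{\sigma N\theta y'/w}.
$$
These bounds hold for all $\gamma$ outside probability $C4^ke^{-y'}\le e^{-y}$. Also $1\le\sigma\le\max(1,|L|/\theta)$ and $\sqrt{2N\theta y'}\le\sqrt{2N\theta y}+o(Q)$. So (A.8) gives
$$
Z\le(1+Cw^{-1/2}+o(1))\big(Q+\sqrt{2N\theta y}\big).
$$
Taking $w$ large proves (a).

*Proof of* (b) *and* (c). Each of the $k$ cells $\mathcal C_{ij}$ with $i+j=k-1$ has area $4s(1+s)\sinh^2(\delta/2)$. By (A.7), this lies between $\theta\Lambda/k^2$ and $2\theta\Lambda/k^2$.

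Let $L_0$ be the union of the cells with $i+j<k-1$. Up to a null set, the region under the hyperbola contains $L_0$ and is contained in the union of $L_0$ and these $k$ cells. Adjoining to $L_0$ any lower layer of each of the $k$ cells therefore gives a lower layer whose area is within $2\theta\Lambda/k\le C\theta/w^2$ of $\theta$. For large $w$ it follows that
$$
Z^*\ge\xi(L_0)+F,
$$
where $F$ is the sum, over the $k$ cells, of the suprema of $\xi$ over their lower layers. The two terms are independent. By Lemma 3, $\mathbb EF\ge k\,m(N\theta\Lambda/k^2)\sim Q$.

Lemma 1, applied to $\xi(L_0)+F$ with $A=2N\theta$, gives (c). Applied to $F$, it gives $\mathbb P(F\ge(1-\eta)Q)\to1$, because $\sqrt{N\theta}=o(Q)$. The moderate deviations of the Poisson law give
$$
\log\mathbb P\big(\xi(L_0)\ge(1-\eta)\sqrt{2N\theta y}\big)\sim-(1-\eta)^2\,y\,\theta/|L_0| .
$$
Since $|L_0|>(1-\eta)\theta$, independence yields (b). □

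**Proof of Theorem 1.** Write $M=\|f\|_\infty$, $a=a_n$, $c=c_n$ and $\theta_n=a/\min(c,1)$. Put
$$
r_n=\frac{na}{\Lambda_n},\qquad\zeta_n=\kappa\sqrt{\Lambda_n}(\log r_n)^{3/4},\qquad H_n=\sqrt{nMa}\,\big(\zeta_n+\sqrt{2\log(1/a)}\big),
$$
$$
D_n(x,\psi)=\tau_n(x,\psi)-n\mathbb E\psi(X-x),\qquad W(n,a,c)=\sup_{x,\ \psi\in\Psi(a,c)}\frac a{\int\psi}\,|D_n(x,\psi)| .
$$
Since $W(n,a,c)=na\Delta_n(a,c)$, we must show that $W(n,a,c)/H_n\to1$ almost surely. By (H2), $\Lambda_n\le C\log(1/a)\le C\log n$ for large $n$, so $r_n\to\infty$. Fix a small $\eta>0$. The constants in $O(\eta)$ do not depend on $\eta$, and all estimates are for large $n$.

*Step 1: preliminaries.* Say that $n$ is of *type I* if $\log n\le\eta^2\zeta_n^2$, and of *type II* otherwise. For type I, $H_n=(1+O(\eta))\sqrt{nMa}\,\zeta_n$. Along type II we have $\Lambda_n=o(\log n)$ and $\log r_n=O((\log n)^{2/3})$. As $na=r_n\Lambda_n$ and $\Lambda_n\asymp\log(1/\theta_n)$, this implies
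$$
a=n^{-1+o(1)},\qquad c=n^{-1+o(1)}\qquad\text{along type II}. \tag{A.10}
$$

We will apply Lemma 4 to a process of intensity $n$ on $[0,p]\times[0,1]$, with $p\le1$ and reference area $\beta=(1+O(\eta))Ma$. After rescaling, $N=np$ and $\theta=\beta/p$. In every application one of two cases occurs.

- We have $c\le1$ and $p=(1+O(\eta))Mc$. Then $\theta=(1+O(\eta))\theta_n$.
- Both $p$ and $c$ are bounded away from zero. Then $\theta\asymp\theta_n\to0$.

For small $\eta$, (H3) keeps $\theta$ below a fixed $\theta_0<1/2$. In both cases, the properties of $\Lambda$ give $\Lambda(\theta)=(1+O(\eta))\Lambda_n$. Hence $r\to\infty$ and
$$
N\theta=(1+O(\eta))nMa,\qquad Q=(1+O(\eta))\sqrt{nMa}\,\zeta_n. \tag{A.11}
$$
We always take $y\asymp\log n$, which is $o(N\theta)$ by (H2). Since Lemma 4 holds along arbitrary sequences of parameters, it holds uniformly over these choices.

A sample of size $n$ is a sample of Poisson$(n)$ size conditioned on its size. So the probability of an event for the former is at most $C\sqrt n$ times its probability for the latter. If the event depends only on the points in a set of probability $p\le1/2$, the factor improves to $C$. Indeed, the likelihood ratio is then at most
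$$
\max_j\mathbb P(\mathrm{Poisson}(n(1-p))=j)\big/\mathbb P(\mathrm{Poisson}(n)=n)\le C .
$$

For $n$ independent uniform points in $[0,1]^2$, let $\#L$ be the number of points in $L$, and put
$$
Z_n(\beta,p)=\sup\Big\{\frac{\big|\#L-n|L|\big|}{\max(1,|L|/\beta)}:\ L\text{ a lower layer of }[0,p]\times[0,1]\Big\}.
$$
Finally, let $G_x(t)=\mathbb P(\omega(X-x)\le t)$. This is a continuous distribution function, and $G_x(t)\le Mt$.

*Step 2: lower bound.* By Lebesgue's differentiation theorem, there are $t_0\in(0,1]$ and a bounded set $E$ of positive measure such that $G_x(t)\ge(1-\eta)Mt$ for all $x\in E$ and $t\le t_0$. For $x\in E$ put
$$
\tilde c=\min(c,t_0),\qquad p=G_x(\tilde c),\qquad\beta=Ma/(1-\eta).
$$
For a sample of Poisson$(n)$ size, the points $(G_x(\omega(X_i-x)),V_i)$ with $\omega(X_i-x)\le\tilde c$ form a Poisson process of intensity $n$ on $[0,p]\times[0,1]$. Let $Z_x^*$ be the corresponding variable of Lemma 4, regarded as a function of the sample.

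A staircase $L\subset[0,p]\times[0,1]$ with height function $\ell$ defines
$$
\psi(y)=\ell\big(G_x(\omega(y))\big)\,\mathbb 1\{\omega(y)\le\tilde c\}.
$$
Then $\tau_n(x,\psi)$ counts the transformed points in $L$, and $\mathbb E\psi(X-x)=|L|$. The level sets of $\psi$ are balls of volume at most $t_0$. Integrating over the levels gives
$$
(1-\eta)M\int\psi\le|L|\le M\int\psi .
$$
If $||L|-\beta|<\eta\beta$, it follows that $\psi\in\Psi(a,c)$ and $\int\psi\le(1+O(\eta))a$. Thus $W(n,a,c)\ge(1-O(\eta))Z_x^*$ for every $x\in E$.

For type I, take one $x\in E$ and apply Lemma 4(c) with $y=3\log n$. By (A.11), $Z_x^*\ge(1-O(\eta))H_n$ outside Poisson probability $Cn^{-3}$.

For type II, choose a maximal family of disjoint balls of volume $c$ centered in $E$. The balls of twice the radius cover $E$. By (A.10), the family has at least $|E|/(2^dc)=n^{1-o(1)}$ members. For the Poisson sample, the variables $Z_x^*$ at their centers are independent. By Lemma 4(b) with $y=(1-\eta)\log n$, their maximum is at least $(1-O(\eta))H_n$ outside probability
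$$
(1-n^{-1+\eta})^{n^{1-o(1)}}\le\exp(-n^{\eta/2}).
$$

Both bounds remain summable after multiplication by $C\sqrt n$. By the Borel–Cantelli lemma, $\liminf W(n,a,c)/H_n\ge1-O(\eta)$ almost surely.

*Step 3: upper bound for type I.* We use a large ghost sample, in the manner of Devroye (1982). Let $J=n^4$, and draw independent uniform indices $j_1,\dots,j_n$ in $\{1,\dots,J\}$. If they are distinct, set $Y_{j_i}=X_i$. Fill all unassigned positions with fresh copies of $X$. Then $Y_1,\dots,Y_J$ are i.i.d. with density $f$, and are independent of the indices and of the $V_i$. Moreover, $Y_{j_i}=X_i$ for all $i$ outside probability $n^{-2}$.

By the VC inequality, outside probability $Cn^Ce^{-n^2/C}$, the empirical measure of the $Y_j$ is within $1/n$ of the law of $X$ on every open or closed ball. Condition on such values of the $Y_j$.

For $x\in\mathbb R^d$, order the $Y_j$ by their distance from $x$, breaking ties by index. The order is determined by the signs of the affine functions $x\mapsto|Y_j-x|^2-|Y_{j'}-x|^2$. Hence at most $CJ^{2d}$ orders occur. Fix one of them, and let
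$$
U_i=(\text{rank of }Y_{j_i}-U_i')/J,
$$
where the $U_i'$ are further independent uniform variables on $(0,1)$. The points $(U_i,V_i)$ are independent and uniform on the unit square.

Let $x$ have this order and let $\psi\in\Psi(a,c)$. Form the histogram $L$ whose columns have width $1/J$ and heights $\psi(Y_j-x)$, taken in this order. It is a lower layer of $[0,p]\times[0,1]$, where $p=\min(1,Mc+1/n)$. When the indices are distinct, $\#L=\tau_n(x,\psi)$.

Integrating over the level sets of $\psi$ gives $\big||L|-\mathbb E\psi(X-x)\big|\le1/n$. With $\beta=Ma+1/n$, it follows that $\max(1,|L|/\beta)\le a^{-1}\int\psi$. So, when the indices are distinct,
$$
\frac a{\int\psi}|D_n(x,\psi)|\le Z_n(\beta,p)+1 .
$$
Apply Lemma 4(a) with $y=(8d+3)\log n$, multiply by $C\sqrt n$, and sum over the orders. By (A.11) and the definition of type I, $W(n,a,c)\le(1+O(\eta))H_n$ outside probability $Cn^{-2}$. This is summable.

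*Step 4: upper bound for type II.* Let $n'\le n<n''$ be consecutive terms of the sequence $n_j=\lfloor j^{4/\eta}\rfloor$, so that $n''-n'=O(n^{1-\eta/4})$. Round $a$ down and $c$ up to integer powers $a'$ and $c'$ of $1+\eta$. The count $\tau_n$ is nondecreasing in $n$, and $\mathbb E\psi(X-x)\le M\int\psi$. Therefore
$$
W(n,a,c)\le(1+\eta)\max_{n^*\in\{n',n''\}}W(n^*,a',c')+(n''-n')Ma .
$$
The last term tends to zero by (A.10). We claim that
$$
W(n^*,a',c')\le(1+O(\eta))H_n\quad\text{outside probability }n^{-\eta/2}. \tag{A.12}
$$
For each $j$, only $O(\log^2n_j)$ triples $(n_j,a',c')$ occur. For each triple, apply (A.12) with the $n$ that has the smallest $H_n$ among those producing it. Since $\sum_jn_j^{-\eta/2}\log^2n_j<\infty$, the claim gives $\limsup W(n,a,c)/H_n\le1+O(\eta)$ almost surely along type II.

To prove (A.12), let $R$ be the radius of a ball of volume $c'$, and let $\varepsilon=R/(nc')\le R$. Let $\Gamma$ be a cubic lattice whose cells have diameter $\varepsilon$. For $z\in\Gamma$, let $\mathcal B_z$ be the closed ball of radius $R+\varepsilon$ about $z$, and let $p_z=\mathbb P(X\in\mathcal B_z)$. By (A.10),
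$$
p_z\le p:=M(c'+C/n)\le\tfrac12,\qquad\sum_{z\in\Gamma}p_z\le C(R/\varepsilon)^d=n^{o(1)}. \tag{A.13}
$$

Let $\psi=\phi(|\cdot|)\in\Psi(a',c')$ and $|x-z|\le\varepsilon$. Put $\psi^+(y)=\phi((|y|-\varepsilon)_+)$ and $\psi^-(y)=\phi(|y|+\varepsilon)$. Then
$$
\psi^-(\cdot-z)\le\psi(\cdot-x)\le\psi^+(\cdot-z),\qquad\int(\psi^+-\psi^-)\le C\varepsilon R^{d-1}\le C/n .
$$
The variables $U_i=G_z(\omega(X_i-z))$ are uniform, and almost surely $\omega(X_i-z)=G_z^{-1}(U_i)$, where $G_z^{-1}$ is the quantile function. Thus $\tau_{n^*}(z,\psi^\pm)$ counts the points $(U_i,V_i)$ in a lower layer of $[0,p_z]\times[0,1]$ of area $\mathbb E\psi^\pm(X-z)$.

Let $\beta=M(a'+C/n)$, and let $Z_z$ be $Z_{n^*}(\beta,p_z)$ computed from these points. The two layers have area at most $\beta\int\psi/a'$, so
$$
W(n^*,a',c')\le\sup_{z\in\Gamma}Z_z+CM .
$$
Apply Lemma 4(a) on $[0,p]\times[0,1]$, with intensity $n^*\sim n$ and $y=(1+\eta)\log n$. Since $p\le1/2$, the Poisson comparison costs only a constant factor. By (A.10) and (A.11), there is $u=(1+O(\eta))H_n$ such that $\mathbb P(Z_z>u)\le Cn^{-1-\eta}$ for all $z$.

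To sum over the infinite lattice we use
$$
\mathbb P(Z_z>u+1)\le n^*p_z\,\mathbb P(Z_z>u). \tag{A.14}
$$
This is trivial if $n^*p_z\ge1$. Otherwise, $Z_z>u+1$ forces some $X_i$ to lie in $\mathcal B_z$, because $Z_z\le n^*p_z<1$ when that ball is empty. Replacing $(X_i,V_i)$ by an independent copy changes $Z_z$ by at most one and makes it independent of $X_i$. Summing over $i$ proves (A.14).

By (A.13) and (A.14), $\mathbb P(\sup_zZ_z>u+1)\le n^{-\eta+o(1)}$. This proves (A.12).

Steps 2–4 show that, almost surely, every limit point of $W(n,a,c)/H_n$ is $1+O(\eta)$. Let $\eta\to0$ along a sequence. □

**Proof of Theorem 2.** Take $c_n=\infty$ in Theorem 1. Then $\Lambda_n=\Lambda(a_n)\sim\log(1/a_n)$ and $na_n/\Lambda_n\sim\rho_n\to\infty$. The first term in braces is therefore negligible compared with the second, and the result follows. □

**Proof of Theorem 3.** The mean $\mathbb E\hat\vartheta_n(x,\psi)$ is a weighted average of $f$ over the ball of volume $c_n$ about $x$. By continuity and compactness, it tends to $f(x)$ uniformly in $x\in\mathcal K$ and $\psi\in\Psi(a_n,c_n)$.

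The density is bounded on some bounded open set $O\supset\mathcal K$. Replace every $X_i\notin O$ by an independent uniform point of a fixed cube disjoint from $O$. The new sample has a bounded density. Since $c_n\to0$, the estimators on $\mathcal K$ and their means are unchanged for large $n$. By Theorem 2, their difference tends to zero almost surely, uniformly in $x$ and $\psi$.

If $f$ is uniformly continuous, it is bounded and the bias tends to zero uniformly on $\mathbb R^d$. Theorem 2 then applies directly. □
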